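# Three ℓ¹ norms suffice: universal denoising with a designed scattering energy

Claude

*Autonomous unpublished manuscript*

## Abstract

Cuvelle-Magar and Mallat denoise images by minimising some $\ell^1$ norms of wavelet and scattering coefficients while maximising others. They conjecture that this is minimax, up to a logarithm, for images with $\mathbf C^\alpha$ edges and $1\le\alpha\le2$. We show that the principle goes much further if the filters may be designed. We construct three filters of fixed finite support, and an energy which minimises two $\ell^1$ norms of convolutions and maximises one scattering norm. On suitable grids of $d$ pixels, its global minimiser satisfies a minimum description length oracle inequality over all programs whose running time is at most a small power of $d$. On fine enough grids, it is therefore minimax for cartoon images for all $\alpha\ge1$ simultaneously, with corners and with no logarithmic loss. The maximised norm cannot be dropped. If the noise level $\sigma$ is only known up to a fixed factor, any positive sum of $M$ convolutional $\ell^1$ norms has a maximum risk at least $c\,\sigma/\sqrt M$ on these classes, where edges may be close together. Our estimator is not practical: if one-way functions exist, no polynomial time algorithm satisfies its oracle inequality. The conjecture for the original wavelets is not decided here.

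## 1 Introduction

Sparse denoising adapts to the geometry of images by enlarging its set of filters. For images which are $\mathbf C^\alpha$ away from $\mathbf C^\alpha$ edges, the minimax risk in a white noise of level $\sigma$ is of order $\sigma^{2\alpha/(\alpha+1)}$ [15]. Up to logarithms, wavelet thresholding has a risk $\sigma$. Curvelets reach $\sigma^{4/3}$ for $\alpha=2$, with a number of orientations which grows at fine scales [5]. Bandlets reach the minimax exponent for every $\alpha$, by selecting a basis in a large dictionary [9].

Cuvelle-Magar and Mallat [7] propose a different route. They keep four wavelet orientations and add $\ell^1$ norms of second order scattering coefficients [16], some of them with a negative weight. These maximised norms favour near equality in Young's convolution inequality, which concentrates wavelet coefficients on thin sets. From numerical experiments, they conjecture a risk $O(|\log\sigma|\,\sigma^{2\alpha/(\alpha+1)})$ for $1\le\alpha\le2$. This raises the question of what a maximised norm can achieve with few filters, and whether the limit $\alpha\le2$ belongs to the method.

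This paper answers with a lower bound and an example. Section 2.2 proves that minimising $M$ convolutional $\ell^1$ norms, with arbitrary filters, cannot improve on $\sigma/\sqrt M$ when the noise level is slightly uncertain. Section 3.2 gives the main theorem. With one maximised scattering norm, three fixed filters adapt to every image model that has a fast enough decoder. Section 3.3 derives the minimax rate for all $\alpha\ge1$, and shows that this universality has a computational price. The filters are built for the proof, and are not the directional wavelets of [7].

The proof combines two lines of earlier work. Oracle inequalities for description length penalties go back to Barron and Cover [1], and Donoho [8] studied denoising by Kolmogorov complexity. These penalties are global and depend explicitly on a code. On the other hand, local tiling rules can simulate a Turing machine [3], and fixed translation invariant interactions can have computationally universal ground states [10, 13]. We show that three $\ell^1$ norms of a single real image can enforce such a computation, and that the computation can impose a description length penalty on this same image. Unlike universal parametrisations of regularisers such as [18], the number and size of the filters do not grow with the resolution or with the required accuracy.

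## 2 Denoising by minimising ℓ¹ norms

Section 2.1 specifies the estimators and the image model. Section 2.2 bounds the performance of convolutional $\ell^1$ energies with positive weights.

### 2.1 Variational estimators of geometric images

We observe $g=f+\sigma Z$, where $f\in\mathbf L^2[0,1]^2$ and $Z$ is a Gaussian white noise, so that $\langle Z,h\rangle\sim\mathcal N(0,\|h\|^2)$. Let $\mathbf V$ be the space of functions which are constant on each of $d=N^2$ square pixels. We identify them with arrays on the periodic grid $G=\mathbb Z_N^2$, where convolutions are computed. We write $\|h\|$ for the $\mathbf L^2$ norm and $\|h\|_1=\sum_{x\in G}|h(x)|$. As in [7], an energy $U$ defines the estimator

$$
\hat f(g)\in\operatorname*{argmin}_{h\in\mathbf V}\ \tfrac12\|h-P_{\mathbf V}g\|^2+\sigma^2U(h).\tag{1}
$$

If there are several global minimisers, any measurable choice is allowed.

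**Geometric model.** Let $r=\lceil\alpha\rceil-1$. The $\mathbf C^\alpha$ norm is the maximum of the sup norms of the derivatives of order at most $r$, and of the Hölder constants of exponent $\alpha-r$ of those of order $r$. We use the following quantitative version of the model of [7].

**Definition 2.1.** Let $\alpha\ge1$ and $B\ge4$. The set $\Lambda_\alpha(B)$ consists of sums of at most $B$ functions $f_l\mathbf 1_{\mathcal O_l}$. Here $f_l$ has $\mathbf C^\alpha([0,1]^2)$ norm at most $B$. The domain $\mathcal O_l$ is the interior of a Jordan curve made of at most $B$ arcs $[0,1]\to[0,1]^2$, each of $\mathbf C^\alpha$ norm at most $B$.

Corners and junctions are allowed. As in [7], there is no minimum distance between edges. This set contains a Hölder ball, so for small $\sigma$ every estimator has a maximum risk at least $c_\alpha\,\sigma^{2\alpha/(\alpha+1)}$ on it [15].

### 2.2 A lower bound for arbitrary filters

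Let $\Psi=(\psi_1,\dots,\psi_M)$ be real filters on $G$, let $F$ be a seminorm on $\mathbb R^M$, and set

$$
U(h)=\sum_{x\in G}F\big(h*\Psi(x)\big).\tag{2}
$$

This includes weighted sums of $\ell^1$ norms, group norms and total variation. A complex filter counts as two real ones. The filters may be elongated, and $N$, $M$, $\Psi$, $F$ may all depend on $\sigma$.

**Theorem 2.1.** *There is an absolute constant $c>0$ with the following property. For $0<\sigma\le1$ and $0<\delta\le1$, the estimator defined by (1) and (2) satisfies*

$$
\max_{s\in\{\sigma,\,(1-\delta)\sigma\}}\ \sup_{f\in\Lambda_\alpha(B)}\mathbb E\|\hat f(f+sZ)-f\|^2\ \ge\ \frac{c\,\delta\,\sigma}{\sqrt M}.
$$

The proof is in Appendix A. It only uses the zero image and thin rectangles. Like Bellec's analysis of convex estimators [2], it compares the penalty needed to remove the noise with the bias that this penalty creates. A trace identity in $\mathbb R^M$ gives the dependence on $M$.

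An estimator of this type which is minimax, and remains so after a fixed relative error on the noise level, thus needs $M\gtrsim\sigma^{-2(\alpha-1)/(\alpha+1)}$ filters. For $\alpha=2$ this is $\sigma^{-2/3}$, the order of the number of curvelet orientations at the scale $\sigma^{4/3}$.

## 3 Denoising with one maximised scattering norm

Section 3.1 introduces a benchmark which does not refer to a particular geometry. Section 3.2 shows that three norms attain it. Section 3.3 gives the consequences.

### 3.1 Images with short descriptions

We fix a universal Turing machine. It simulates any other machine after a fixed prefix is added to the program, with at most a quadratic slowdown. A program *prints an image* if its output is a square array of integers written in unary, whose side is a power of two. This array is viewed as a step function on $[0,1]^2$.

**Definition 3.1.** The set $\mathcal K(k,T)$ consists of the constant functions and of the functions $\theta\phi+\theta'$, where $\theta,\theta'\in\mathbb R$ and $\phi$ is printed in at most $T$ steps by a program of at most $k$ bits.

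For example, take a dictionary of $P$ discrete images which can be computed in time polynomial in $P$. A sum of $r$ of its elements, with coefficients coded on $O(\log P)$ bits, has $k=O(r\log P)$ and $T=P^{O(1)}$. The benchmark covers all such dictionaries at once.

### 3.2 A universal energy

**Theorem 3.1.** *There exist three real filters $\psi^1,\psi^2,\psi^3$ on $\mathbb Z^2$, with finite support and two vanishing moments, integers $b_0,L_0$, and constants $C,\beta>0$, with the following property. Let $L\ge L_0$ be prime, $N=b_0L$ and $d=N^2$. There are weights $\lambda,\gamma,\eta\in[1,d^5]$, which depend only on $d$, such that*

$$
U(h)=\frac1\sigma\Big(\lambda\,\|h*\psi^1\|_1+\gamma\,\|h*\psi^2\|_1-\eta\,\big\||h*\psi^1|*\psi^3\big\|_1\Big)\tag{3}
$$

*is nonnegative. For all $\sigma>0$, $f\in\mathbf L^2[0,1]^2$ and $0\le k\le d^\beta$, the estimator (1) satisfies*

$$
\mathbb E\|\hat f(g)-f\|^2\le C\Big(\operatorname{dist}\big(f,\mathcal K(k,d^\beta)\big)^2+\sigma^2(k+\log d)+d^{-\beta}\|f\|^2\Big).\tag{4}
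$$

*The same bound holds if $g=f+sZ$ with $0\le s\le\sigma$.*

The proof is in Appendix B. The filter $\psi^1$ is the five point Laplacian, so $h*\psi^1$ may be viewed as a distribution of charges whose potential is $h$.

**The maximised norm excludes distances.** The filter $\psi^3$ is positive at the origin and negative on a finite set $S_0$. Young's inequality

$$
\big\||h*\psi^1|*\psi^3\big\|_1\le\|h*\psi^1\|_1\,\|\psi^3\|_1
$$

is an equality exactly when no two charges differ by a vector of $S_0$. This mechanism is used in [4] for point processes and in [7] for edge profiles.

**The minimised norms build a tiling and measure it.** The second norm forces each charge to have a right and an upper neighbour of the same magnitude. The charges then form a slightly displaced square lattice, whose displacements encode a tiling. The tiling runs a program, and arranges the signs of the charges so that their potential is close to the printed image. It also limits the amplitude of this image according to its complexity. A complex image therefore needs larger charges, which are paid for by the first norm.

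### 3.3 Minimax rates and computational cost

**Corollary 3.2.** *There is an absolute constant $\beta_0$ with the following property. In Theorem 3.1, let $L$ be the smallest prime above $\max(L_0,\sigma^{-\beta_0})$. For all $\bar\alpha\ge1$ and $B\ge4$ there are $C,\sigma_0>0$ such that*

$$
\sup_{f\in\Lambda_\alpha(B)}\mathbb E\|\hat f(f+sZ)-f\|^2\le C\,\sigma^{2\alpha/(\alpha+1)}
\quad\text{for }1\le\alpha\le\bar\alpha,\ \ 0\le s\le\sigma\le\sigma_0 .
$$

*The estimator does not depend on $\alpha$, $\bar\alpha$ or $B$.*

The proof is in Appendix C. Compared with the bound conjectured in [7], the restriction $\alpha\le2$ and the logarithm disappear, and only three norms are used. If $\eta=0$, Theorem 2.1 with $M=2$ shows that the exponent is at most $1$, whatever the filters, the positive weights and the grid.

**Proposition 3.3.** *If one-way functions exist, no randomised algorithm running in time polynomial in $d$, and reading $P_{\mathbf V}g$ to polynomially many bits, satisfies (4) on these grids for any constants $C,\beta>0$.*

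*Proof.* One-way functions give a polynomial time pseudorandom generator which maps $k$ bits to $k^2$ signs [11]. For $k$ a power of two, view $k^2$ signs as a $k\times k$ image $f$. Choose $d$ polynomial in $k$, so that $k+O(1)\le d^\beta$ and all outputs of the generator belong to $\mathcal K(k+O(1),d^\beta)$. Set $\sigma^2=k^{-3/2}$.

Given $f$, simulate the observation and run the algorithm. Accept if the estimate has a mean of the correct sign on a randomly chosen cell. For outputs of the generator, the right side of (4) tends to $0$, so the acceptance probability tends to $1$. Independent uniform signs are each observed with a signal to noise ratio $k^{-2}/\sigma^2\to0$, so for them it is at most $1/2+o(1)$. This test breaks the generator. ∎

**Scope of the example.** The supports of $\psi^2$ and $\psi^3$ are fixed but very large, and so is $\beta_0$. The result concerns global minimisers, and it does not decide the conjecture of [7] for its own wavelets. It shows that a fixed square support and a bounded number of norms place no limit on the minimax exponents attainable by minimisation and maximisation. It also shows that statistical optimality of such an energy can have causes unrelated to directional filtering. To explain the performance of a convolutional network, one must therefore also control the optimisation.

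## Appendix A. Proof of Theorem 2.1

Let $R$ be the left side of the inequality. Set $w=c_1\delta\sigma/\sqrt M$, for a small absolute constant $c_1$. We prove $R\ge cw$, and may assume $R\le w$.

For a unit vector $e$, let $f_e$ be the indicator of a rectangle centred in the square, of length $1/2$ along $e$ and of width $w$. Both $0$ and $f_e$ belong to $\Lambda_\alpha(B)$, and $\|f_e\|^2=w/2$.

If $Nw\le1/3$, then $0\le P_{\mathbf V}f_e\le\sqrt2Nw\le1/2$. Hence $\|P_{\mathbf V}f_e\|^2\le w/4$ and $R\ge w/4$. We now assume $Nw>1/3$. The annulus

$$
\mathcal C=\{\xi\in\mathbb Z^2:\ 1/(16w)\le|\xi|\le1/(8w)\}
$$

then injects into $\mathbb Z_N^2$, and has at least $c_2w^{-2}$ points for an absolute $c_2>0$.

Rescale $F$ so that $\mathcal U(h):=\sigma^2U(h)=d^{-1}\sum_xF(h*\Psi(x))$. Write

$$
\tilde h(\xi)=d^{-1}\sum_xh(x)e^{-2\pi i\xi\cdot x/N},\qquad \hat\Psi=d\,\tilde\Psi .
$$

If $h_g$ minimises (1), the optimality condition gives a field $p:G\to\mathbb R^M$, with $|p(x)\cdot y|\le F(y)$ for all $x,y$, such that

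$$
\langle g-h_g,h\rangle=d^{-1}\sum_xp(x)\cdot(h*\Psi)(x)\quad(h\in\mathbf V),\qquad
\langle g-h_g,h_g\rangle=\mathcal U(h_g).\tag{5}
$$

**Removing the noise requires a large penalty.** Let $h_0$ and $p$ correspond to $g=\sigma Z$. We take $p$ of minimum norm, so that it is measurable. Define

$$
\Sigma=\mathbb E\,d^{-1}\sum_xp(x)p(x)^T=\sum_\xi\mathbb E\,\tilde p(\xi)\tilde p(\xi)^*,\qquad
\mu(\xi)=|\Sigma^{1/2}\hat\Psi(\xi)|.
$$

Since $|\Sigma^{1/2}y|\le F(y)$ for $y\in\mathbb R^M$, every $h\in\mathbf V$ satisfies

$$
\mathcal U(h)\ge d^{-1}\sum_x|\Sigma^{1/2}(h*\Psi)(x)|\ge\mu(\xi)\,|\tilde h(\xi)|.\tag{6}
$$

By (5), $\sigma\tilde Z(\xi)-\tilde h_0(\xi)=\hat\Psi(\xi)^*\tilde p(\xi)$, where $\tilde Z$ is the transform of $P_{\mathbf V}Z$. Almost surely $\tilde p(\xi)$ lies in the complex range of $\Sigma$. With $\Sigma^+$ the pseudo-inverse, the Cauchy–Schwarz inequality gives

$$
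\mathbb E|\sigma\tilde Z(\xi)-\tilde h_0(\xi)|^2\le\mu(\xi)^2a(\xi),\qquad
a(\xi)=\mathbb E\,\tilde p(\xi)^*\Sigma^+\tilde p(\xi).
$$

Moreover $\sum_\xi a(\xi)=\operatorname{tr}(\Sigma^+\Sigma)\le M$.

We have $\mathbb E|\tilde Z(\xi)|^2=1$ and $\sum_\xi\mathbb E|\tilde h_0(\xi)|^2\le R$. Hence $\mu(\xi)^2a(\xi)\ge\sigma^2/4$ for all but at most $4R/\sigma^2$ frequencies. It follows that

$$
\#\{\xi:\mu(\xi)<32/\delta\}\le\frac{4(R+1024M/\delta^2)}{\sigma^2}\le\frac{4100\,c_1^2}{w^2}.
$$

If $c_1$ is small, at least $c_2w^{-2}/2$ points of $\mathcal C$ satisfy $\mu(\xi)\ge32/\delta$. We call them penalised.

**A large penalty erases thin rectangles.** Let $h_e$ be the estimate computed from $f_e+(1-\delta)\sigma Z$, with the same $Z$. By (5),

$$
\mathcal U(h_e)=\langle f_e-h_e,h_e\rangle+(1-\delta)\sigma\langle Z,h_e\rangle,\qquad
\sigma\langle Z,h_e\rangle\le\mathcal U(h_e)+\langle h_0,h_e\rangle .
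$$

Therefore

$$
\delta\,\mathbb E\,\mathcal U(h_e)\le\mathbb E\big[(\|f_e-h_e\|+\|h_0\|)\|h_e\|\big]\le2\sqrt R\,\big(\sqrt{w/2}+\sqrt R\big)\le4w.
$$

At a penalised frequency, (6) gives $\mathbb E|\tilde h_e(\xi)|\le w/8$. The Fourier coefficient of the step function $h_e$ has modulus at most $|\tilde h_e(\xi)|$. If $\xi\in\mathcal C$ and $|\xi\cdot e|\le1$, that of $f_e$ has modulus

$$
\frac w2\left|\frac{\sin(\pi\xi\cdot e/2)}{\pi\xi\cdot e/2}\right|\left|\frac{\sin(\pi w\,\xi\cdot e^\perp)}{\pi w\,\xi\cdot e^\perp}\right|\ge\frac w4 .
$$

For a uniformly random direction $e$ and a given $\xi\in\mathcal C$, the event $|\xi\cdot e|\le1$ has probability at least $5w$. Averaging Parseval's identity over $e$ gives

$$
R\ge\frac{c_2}{2w^2}\cdot5w\cdot\Big(\frac w8\Big)^2\ge cw .\qquad∎
$$

## Appendix B. Proof of Theorem 3.1

An $\ell^1$ energy is homogeneous, whereas a program length is not. Section B.1 therefore replaces the length by a homogeneous penalty $\Omega$. Section B.2 builds tiles which check that $\Omega(\phi)\le1$ and display a Laplacian of $\phi$. Section B.3 enforces these tiles with three norms. Section B.4 shows that the resulting energy behaves like $\Omega$, and Section B.5 derives the risk bound.

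Throughout, $C$ is an absolute constant which may vary, and $L$ is a sufficiently large prime. The side of the grid is $N=4bL$, where $b$ is fixed in B.3. An integer $c_0\ge150$ is fixed in B.2. We let $n=4^I$ be the largest power of $4$ with $n^{c_0}\le L$, and we set $m=n^{30}$. Thus $L\ge m^5$ and $\log N\le C\log n$. Functions on the square are extended periodically.

### B.1 A homogeneous description penalty

Let $i_0$ be the least integer with $4^{i_0}\ge\log_2n$, and let $\mathcal M_{i_0}=\{0\}$. For $i_0<i\le I$, let $\mathcal M_i$ be the set of functions $u\mapsto\phi(\pm u+\tau)$, where $\phi\in\mathcal K(4^i,n)$ has zero mean and $\tau\in m^{-1}\mathbb Z^2$. These sets increase with $i$, and $\mathcal M_i$ is a union of at most $e^{C4^i}$ lines.

Each $\phi\in\mathcal M_I$ is constant on the cells of a translated $n\times n$ grid, so

$$
\|\phi\|_\infty\le n\|\phi\|,\qquad\|\phi(\cdot+\tau)-\phi\|\le C\sqrt{n|\tau|}\,\|\phi\|\quad(\tau\in\mathbb R^2).\tag{7}
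$$

For $\phi\in\mathcal M_I$ we define

$$
\Omega(\phi)=\sum_{i=i_0}^{I-1}2^i\operatorname{dist}(\phi,\mathcal M_i).
$$

This is the form of Talagrand's generic chaining functional [17]. It is homogeneous, invariant under the above translations and reflection, and satisfies $2^{i_0}\|\phi\|\le\Omega(\phi)\le\sqrt n\,\|\phi\|$.

**Lemma B.1.** *There is $C_1\ge1$ such that the following holds with probability at least $1-N^{-5}$. For all $a\ge5C_1$, $i_0\le l\le I$, $\phi\in\mathcal M_I$ and $\phi'\in\mathcal M_l$,*

$$
|\langle Z,\phi-\phi'\rangle|\le a\big(\Omega(\phi)-\Omega(\phi')+2^{l+1}\|\phi-\phi'\|\big).\tag{8}
$$

*Proof.* The projection of $Z$ on a plane has norm above $C_12^i$ with probability $e^{-C_1^24^i/2}$. Since $\log N\le C4^{i_0}$, for $C_1$ large a union bound gives, with the stated probability,

$$
|\langle Z,v\rangle|\le C_12^i\|v\|\quad\text{for all $i$ and all }v\in\mathcal M_i+\mathcal M_i .
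$$

Let $\phi_i$ be a nearest point to $\phi$ in $\mathcal M_i$. The distances $d_i=\|\phi-\phi_i\|$ are nonincreasing, and

$$
\phi-\phi'=(\phi_l-\phi')+\sum_{i=l}^{I-1}(\phi_{i+1}-\phi_i).
$$

Hence

$$
|\langle Z,\phi-\phi'\rangle|\le a\Big(\sum_{i\ge l}2^id_i+2^l\|\phi-\phi'\|\Big).
$$

The triangle inequality gives $\Omega(\phi')\le\sum_{i<l}2^id_i+2^l\|\phi-\phi'\|$. Together these imply (8). ∎

**Certificates.** A *certificate* specifies functions $\phi_i\in\mathcal M_i$ for $i_0<i\le I$. Each is either zero, or is given by a program of at most $4^i$ bits, a choice of $\pm$ and $\tau$, and a multiplier $\theta\in n^{-7}\mathbb Z$ with $|\theta|\le n^2$. The multiplier is applied to the printed image minus its mean. With $\phi_{i_0}=0$, we require

$$
\sum_{i=i_0}^{I-1}2^i\big\lceil n^6\|\phi_I-\phi_i\|\big\rceil\le n^6 .\tag{9}
$$

We then say that $\phi_I$ is *certified*. A certificate has at most $Cn$ bits. It can be checked in time polynomial in $n$, because the $\phi_i$ are rational $m\times m$ arrays.

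**Lemma B.2.** *A certified function has $\Omega\le1$. Conversely, every $\phi\in\mathcal M_I$ with $\Omega(\phi)\le1$ is within $2n^{-4}$ of a certified function.*

*Proof.* The first claim follows from (9). For the second, take nearest points to $\phi$ in each $\mathcal M_i$. They are projections on lines, so their norms are at most $1$. A nonconstant image printed in $n$ steps has, after centring, a norm between $1/(2n)$ and $n$. The multipliers therefore have modulus at most $2n$.

Multiply them by $1-n^{-4}$ and round them to $n^{-7}\mathbb Z$. The rounding moves each function by at most $n^{-6}$. The left side of (9) is then at most $n^6-n^2+3\sqrt n\le n^6$, and $\|\phi_I-\phi\|\le2n^{-4}$. ∎

### B.2 Tilings which display a Laplacian

A *tile set* is a finite set with two relations $R_1,R_2$. A *tiling* of a periodic grid assigns a tile $t_X$ to each site $X$, so that $(t_X,t_{X+e_j})\in R_j$ for $j=1,2$. The next lemma adapts the classical simulation of Turing machines [3]. The use of a prime period to single out an origin follows Gottesman and Irani [10].

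**Lemma B.3.** *Let $\mathcal L$ be a language decided in linear time by a deterministic multitape Turing machine. There is a tile set with the following property, for all large primes $L$. The tilings of $\mathbb Z_L^2$ are in bijection with the pairs $(O,\omega)$, where $O\in\mathbb Z_L^2$ and $\omega\in\mathcal L$ has length $L$. The tile at $O+X$ displays the letters $\omega(X_1)$, $\omega(X_2)$ and $\omega(X_1+X_2)$, with indices modulo $L$.*

*Proof.* It suffices to give rules on windows of bounded size. Indeed, the allowed windows may be taken as tiles, two being compatible when they agree on their overlap.

*Origin.* Each site carries three marks, which are constant along columns, rows and antidiagonals respectively. They define subsets $P_1,P_2,P_3$ of $\mathbb Z_L$. No site may carry exactly two marks, and no two adjacent columns may be marked.

Each column also carries a bit. It equals $0$ if the column is marked, and otherwise differs from the bit of the previous column. Since $L$ is odd, $P_1$ is not empty. The same rule on rows makes $P_2$ nonempty.

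The rule on marks gives $P_1+P_2\subset P_3$, $P_3-P_2\subset P_1$ and $P_3-P_1\subset P_2$. So $P_1$ is invariant under $P_2-P_2$. Since $L$ is prime and $P_1\ne\mathbb Z_L$, the set $P_2$ is a single point. It is invariant under $P_1-P_1$, so $P_1$ is a single point, and $P_3=P_1+P_2$. The three marked lines cross at a unique site $O$.

*Word.* Each site carries three letters, constant along the same three directions. The antidiagonal letter must equal the column letter on the marked row, and the row letter on the marked column. In coordinates centred at $O$, the letters are thus $\omega(X_1),\omega(X_2),\omega(X_1+X_2)$ for one word $\omega$.

*Computation.* After tape compression, the machine uses $L$ cells on each tape. It halts within $cL$ steps for a fixed integer $c$, and then stays idle. Each row stores $c+1$ successive configurations. For each of them, a site stores one cell of each tape and the presence of each head. It also stores the state and the scanned symbols. These are constant along the row, and must agree with the tape wherever there is a head. The transitions of the machine are then local rules.

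On the marked row, the first configuration is the initial one, with input $\omega$ and heads on the marked column. On any other row, it is the last configuration of the previous row. On the row before the marked one, the last configuration must accept. By induction, the only possible filling is the run on $\omega$, and it is allowed exactly when $\omega\in\mathcal L$. ∎

**The charges to be displayed.** Let $\Delta$ be the unnormalised five point Laplacian on a periodic grid, and let $\nabla^2$ be the continuous Laplacian. Given a certified $\phi$, let $\varphi$ be obtained by convolving $\phi$ three times with the uniform density on $[0,n^{-8}]^2$. By (7),

$$
\|\varphi-\phi\|\le Cn^{-7/2},\qquad\|\partial^\nu\varphi\|_\infty\le Cn^{25}\quad(|\nu|\le3).\tag{10}
$$

On $\mathbb Z_m^2$, define the integer array $Q=\Delta\lfloor m^3\varphi(\cdot/m)\rfloor$. Taylor's formula gives

$$
Q_p=m\,\nabla^2\varphi(p/m)+O(n^{25}),\qquad|Q_p|\le Cn^{25}m\le m^2,\qquad\sum_pQ_p=0.\tag{11}
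$$

The values $\varphi(p/m)$ are integrals of rational tensor product splines over rational rectangles. So $Q$ is computed exactly in time polynomial in $n$.

**The word of a certificate.** Set $\ell=\lfloor L/(8m^4)\rfloor$ and, for $0\le r<m$,

$$
\mu_r=\lfloor rL/m+rL/m^2\rfloor,\qquad\nu_r=\lfloor rL/m\rfloor .
$$

The word has length $L$ and four tracks:

- $\omega^0$ is the certificate, followed by blanks;
- $\omega^1$ is the indicator of $\bigcup_r[\mu_r,\mu_r+2m^2\ell)$;
- $\omega^2$ is the indicator of $\bigcup_r[\nu_r,\nu_r+m^2\ell)$;
- for each $p=(p_1,p_2)$, $\omega^3$ equals $\operatorname{sign}Q_p$ on the $|Q_p|\ell$ positions starting at $\mu_{p_1}+\nu_{p_2}+m^2\ell$ modulo $L$, and it vanishes elsewhere.

The number $\mu_{p_1}+\nu_{p_2}$ is within $2$ of $\big((p_1+p_2)m+p_1\big)L/m^2$. The integers $(p_1+p_2)m+p_1$ are distinct modulo $m^2$. Hence the windows $\mu_{p_1}+\nu_{p_2}+[0,3m^2\ell)$ are disjoint modulo $L$, and $\omega^3$ is well defined.

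The *charge*

$$
q(X)=\omega^1(X_1)\,\omega^2(X_2)\,\omega^3(X_1+X_2)
$$

is supported in $m^2$ disjoint rectangles of size $2m^2\ell\times m^2\ell$. Rectangle $p$ only meets the antidiagonals of its own window. Each antidiagonal in the middle third of this window meets it in $m^2\ell$ sites. Therefore:

> **(P)** For each $p$, exactly $m^2\ell^2|Q_p|$ sites of rectangle $p$ have the nonzero charge $\operatorname{sign}Q_p$. They lie within $CL/m$ of $Lp/m$. All other sites have charge $0$.

Let $\mathcal L$ be the language of these words, over all certificates and all sufficiently large lengths. Given $n$ and $L$, one can check a certificate and list the runs of its word in a time polynomial in $n$ and $\log L$. This polynomial does not depend on $c_0$. We fix $c_0\ge150$ so that it is at most $n^{c_0}$ whenever $\log L\le n$ and $n$ is large.

A binary counter computes the length and the run length code of an input in $O(L)$ steps. It remains to compute $n$, to reject an overlong certificate, and to compare the two lists of runs. So $\mathcal L$ is decided in linear time, and Lemma B.3 applies. The charge of a site can be read on its tile.

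**Signs and grades.** We finally cut each tile into $4\times4$ subtiles. Each records its parent and its position $(r_1,r_2)\in\{0,1,2,3\}^2$. Neighbours must have consecutive positions modulo $4$. They must have the same parent inside a block, and compatible parents across blocks. We call $\mathcal T$ this tile set, and still write $R_1,R_2$ for its relations.

The tilings of $\mathbb Z_{4L}^2$ by $\mathcal T$ are the translates of the subdivided tilings. The *grade* $r_1+r_2 \bmod 4$ increases by $1$ along $R_1$ and along $R_2$. We give each subtile a sign $\operatorname{sgn}(t)=\pm1$, so that the signs in a parent of charge $q$ add up to $16q$. The set $\mathcal T$ does not depend on $L$.

### B.3 Three norms enforce a tiling

Number the tiles of $\mathcal T$ by $r=1,2,\dots$. Give tile number $r$ the offset $o(t)\in\{20^r,20^r+1\}$ for which $(-1)^{o(t)}=\operatorname{sgn}(t)$. If two sums of at most four offsets are equal, they involve the same tiles with the same multiplicities. Indeed, after cancelling common terms, the largest remaining term would exceed the other sum.

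Let $\bar o=\max_t o(t)$, $b=20\bar o$ and $b_0=4b$. Define the subsets of $\mathbb Z^2$

$$
\begin{aligned}
S_j&=\{be_j+(o(t')-o(t))e_1:\ (t,t')\in R_j\},\qquad j=1,2,\\
\mathcal A&=\{bX+(o(t')-o(t))e_1:\ X\in\mathbb Z^2\setminus\{0\},\ t,t'\in\mathcal T\},\\
S_0&=\{-4b,\dots,4b\}^2\setminus(\mathcal A\cup\{0\}).
\end{aligned}
$$

A subset of $G$ is *admissible* if no two of its points differ by an element of $S_0$. Its points are then at sup distance at least $b-\bar o$ from each other. In particular, $x+S_j$ contains at most one of them. If $x$ is in the set, this point is the $j$-th *successor* of $x$.

A *crystal* is a set

$$
A=y\pm\{bX+o(t_X)e_1:\ X\in\mathbb Z_{4L}^2\},
$$

where $y\in G$ and $(t_X)$ is a tiling by $\mathcal T$. It has $16L^2$ points. It is admissible, and each of its points has both successors. The converse also holds.

**Lemma B.4.** *Let $A'$ be admissible. Let $A\subset A'$ be nonempty, and suppose that each point of $A$ has both successors in $A$. Then $A=A'$, and this set is a crystal.*

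*Proof.* By separation, the successor maps $E_1,E_2$ are injective, so they permute $A$. They commute, because $E_1E_2x$ and $E_2E_1x$ are within $4\bar o$ of each other. It suffices to treat the case where $A$ is a single orbit.

The vector of a bond $x\to E_jx$ determines a pair $(t,t')\in R_j$, since $t\ne t'$. We call $t$ its tail and $t'$ its head. Consider a path of two or three bonds, with labels $(t_r,t_r')$. Its displacement is nonzero and has sup norm at most $4b$, so it belongs to $\mathcal A$. Since $b>4\bar o$, we get

$$
\sum_r\big(o(t'_r)-o(t_r)\big)=o(t')-o(t)
$$

for some tiles $t,t'$. By the choice of the offsets, all heads but at most one can be matched with equal tails.

For two bonds, this means that $t_1'=t_2$ or $t_2'=t_1$. We call the path *forward* in the first case and *backward* in the second. The grades show that it cannot be both.

A path of three bonds cannot change type. To see this, measure grades relative to $t_2$. If it is forward and then backward, its tails have grades $-1,0,-1$ and its heads $0,1,0$. If it is backward and then forward, its tails have grades $1,0,1$ and its heads $2,1,2$. In both cases at most one head can be matched modulo $4$, whereas two must be.

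Since $A$ is one orbit of commuting permutations, any two paths can be extended to reach the same point and then follow the same two bonds. So all paths of two bonds have the same type. Replacing $A$ by $-A$ keeps the labels and reverses their order, so we may suppose that this type is forward.

At each $x\in A$, the heads of the two incoming bonds and the tails of the two outgoing bonds are then one tile $t(x)$. The point $x-o(t(x))e_1$ moves by $be_j$ under $E_j$. These points therefore fill a coset of $b\mathbb Z^2$ in $G$, and each occurs once by separation. Thus $A$ is a crystal.

Finally, suppose that $z\in A'\setminus A$. It is within $b$ of a point of $A$, and the difference belongs to $\mathcal A$. Hence $z$ is within $2\bar o$ of the coset, and within $3\bar o$ of $A$. This contradicts separation. ∎

**The filters.** For $v:G\to\mathbb R$, let $T_jv(x)=\sum_{s\in S_j}v(x+s)$. Define a finitely supported filter $\kappa$ by

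$$
v*\kappa(x)=(T_1v-v)(x)+(T_2v-v)(x+e_2).
$$

With $\tilde\kappa(x)=(-1)^{x_1}\kappa(x)$, the three filters of the theorem are

$$
\psi^1=\Delta,\qquad\psi^2=\Delta*\tilde\kappa,\qquad\psi^3=|S_0|\,\delta_0-\mathbf 1_{S_0}.
$$

Each has two vanishing moments, the last one because $S_0=-S_0$. We define the defects

$$
\begin{aligned}
Y(v)&=2|S_0|\,\|v\|_1-\big\||v|*\psi^3\big\|_1,\\
W(v)&=\|v*\kappa\|_1-(|S_1|+|S_2|-2)\|v\|_1,\\
D(v)&=W(v)+N^3Y(v).
\end{aligned}
$$

**Lemma B.5.** *We have $D\ge0$, and $D(\mathbf 1_A)=0$ for every crystal $A$. For every $v$ there are a crystal $A$ and $\epsilon\in\mathbb R$ such that $\|v-\epsilon\mathbf 1_A\|_\infty\le N^2D(v)$.*

*Proof.* Expanding the Young defect gives

$$
Y(v)=2\sum_x\min\Big(|S_0|\,|v(x)|,\ \sum_{s\in S_0}|v(x+s)|\Big).\tag{12}
$$

Suppose first that $v$ has admissible support, so that $Y(v)=0$. The two terms defining $v*\kappa(x)$ cannot both be nonzero. Otherwise two points of the support would differ by a vector of sup norm at most $4b$ with second coordinate $1$ or $b+1$, and such a vector belongs to $S_0$. Each sum $T_jv(x)$ has at most one nonzero term, so $\|T_jv\|_1=|S_j|\,\|v\|_1$. Hence

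$$
W(v)=\sum_{j=1}^2\sum_x\big(|T_jv(x)-v(x)|+|v(x)|-|T_jv(x)|\big).\tag{13}
$$

Every term is nonnegative, and all vanish for the indicator of a crystal. If $v(x)>0$, the term equals $2\big(v(x)-\max(T_jv(x),0)\big)_+$.

For general $v$, write $Y=Y(v)$, $D=D(v)$ and $v'=v\,\mathbf 1_{|v|>Y}$. By (12), $v'$ has admissible support. Since $|W(v)-W(v')|\le CN^2Y$, for large $N$ we get

$$
D\ge W(v')+Y\ge0 .
$$

After a change of sign, suppose that $\epsilon=\|v\|_\infty=v(x_0)$. If $\epsilon\le N^2D$, the zero multiple of any crystal will do. Crystals exist, because the zero function is certified.

Otherwise $x_0$ is in the support of $v'$. By (13), a point $x$ with $v'(x)>D/2$ has both successors in this support, with values at least $v'(x)-D/2$. Let $A$ be the set of points reached from $x_0$ by taking successors. Each is reached in fewer than $N^2$ steps, so its value is at least

$$
\epsilon-(N^2-1)D/2>D/2 .
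$$

Each point of $A$ therefore has both successors in $A$. By Lemma B.4, $A$ is a crystal and is the whole support of $v'$. Thus $|v-\epsilon|\le N^2D$ on $A$, and $|v|\le Y\le D$ elsewhere. ∎

### B.4 From crystals to images

Let $K=16m^5\ell^2$, so that $L^2/(Cm^3)\le K\le16L^2$. For $h\in\mathbf V$, set $v=(-1)^{x_1}\Delta h$ and

$$
J(h)=\frac K{16L^2}\|v\|_1+N^6D(v)\ \ge0 .
$$

We have $|v|=|h*\psi^1|$ and $|v*\kappa|=|h*\psi^2|$. With $a=48C_1$, the energy $U=aJ/\sigma$ therefore has the form (3), with

$$
\lambda=a\Big(\frac K{16L^2}+2|S_0|N^9-(|S_1|+|S_2|-2)N^6\Big),\qquad\gamma=aN^6,\qquad\eta=aN^9 .
$$

These weights belong to $[1,d^5]$ for large $L$.

By (P) and (11), the array $(-1)^{x_1}\mathbf 1_A$ has zero sum for every crystal $A$. So there is a unique $h_A\in\mathbf V$ with zero mean such that

$$
\Delta h_A=K^{-1}(-1)^{x_1}\mathbf 1_A .
$$

It satisfies $J(h_A)=1$. A crystal is determined by a certificate, a translation and a reflection. There are thus at most $e^{Cn}$ crystals.

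**Lemma B.6.**

1. *Every $h\in\mathbf V$ with zero mean can be written $h=\theta h_A+r$, with $|\theta|\le J(h)$ and $\|r\|\le N^{-2}J(h)$.*
2. *For every crystal $A$ there is $\phi_A\in\mathcal M_I$ with $\Omega(\phi_A)\le1$ and $\|h_A-\phi_A\|\le n^{-3}$.*
3. *Every $\phi\in\mathcal M_I$ with $\Omega(\phi)\le1$ is within $n^{-3}$ of some $h_A$.*

*Proof.* For an array $w$ and $|\xi_1|,|\xi_2|\le N/2$, write $\hat w(\xi)=\sum_xw(x)e^{-2\pi i\xi\cdot x/N}$. The symbol of $\Delta$ has modulus

$$
4\sin^2(\pi\xi_1/N)+4\sin^2(\pi\xi_2/N)\ge16|\xi|^2/N^2.\tag{14}
$$

For the first claim, take $\epsilon$ and $A$ from Lemma B.5, and set $\theta=K\epsilon$. Then $\|\Delta r\|_\infty\le N^2D(v)$, so (14) gives $\|r\|\le N^4D(v)\le N^{-2}J(h)$. Moreover $16L^2|\epsilon|\le\|v\|_1+N^4D(v)$, which gives $|\theta|\le J(h)$.

Now let $\phi$ be certified. Let $A$ be the crystal of its certificate, with origin $0$ and no reflection, and let $w=(-1)^{x_1}\mathbf 1_A$. Since $b$ is even, the value of $w$ at the point of a subtile $t$ is $\operatorname{sgn}(t)$. The sixteen points which come from a site $X\in\mathbb Z_L^2$ satisfy $x/N=X/L+O(1/L)$. Hence, for $\xi\ne0$,

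$$
\hat w(\xi)=16\sum_Xq(X)e^{-2\pi i\xi\cdot X/L}+O(L|\xi|).
$$

By (P),

$$
\frac{\hat w(\xi)}K=m^{-3}\sum_pQ_p\Big(e^{-2\pi i\xi\cdot p/m}+O(|\xi|/m)\Big)+O(m^3|\xi|/L).
$$

By (11), the main term is a Riemann sum of mesh $1/m$, up to an error $O(n^{25}/m)$. By (10), its integrand has Lipschitz constant at most $Cn^{25}|\xi|$. Since $m=n^{30}$ and $L\ge m^5$,

$$
\widehat{\Delta h_A}(\xi)=\frac{\hat w(\xi)}K=\int_{[0,1]^2}\nabla^2\varphi(u)\,e^{-2\pi i\xi\cdot u}\,du+O(n^{-5}|\xi|).
$$

Let $\varphi_N(x)=\varphi(x/N)$. Taylor's formula and a Riemann sum of mesh $1/N$ give the same estimate for $\widehat{\Delta\varphi_N}(\xi)$. Also $\|\varphi_N-\varphi\|\le Cn^{25}/N$, which bounds the mean of $\varphi_N$. Parseval's identity and (14) yield

$$
\|h_A-\varphi_N\|^2\le Cn^{50}N^{-2}+Cn^{-10}\sum_{0<|\xi|\le N}|\xi|^{-2}\le Cn^{-10}\log N .
$$

With (10), this gives $\|h_A-\phi\|\le Cn^{-7/2}$. The third claim now follows from Lemma B.2.

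Any other crystal has an image $\pm h_A(\pm u+\tau)$, with $A$ as above. Apply the same transformation to $\phi$, and round $\tau$ to $m^{-1}\mathbb Z^2$. By (7), the rounding costs at most $C\sqrt{n/m}$. The result belongs to $\mathcal M_I$ and has $\Omega\le1$. This proves the second claim. ∎

### B.5 Main proof

Take $\beta=1/(4c_0)$, so that $d^\beta\le n$ for large $L$. Let $g=f+sZ$ with $0\le s\le\sigma$. Since $J$ ignores constants, $\hat f$ has the same mean as $g$, which contributes $s^2$ to the risk. We may thus assume that $f$ has zero mean, and minimise over images of zero mean.

Given $k\le d^\beta$, let $l>i_0$ be the least integer with $4^l\ge k$. Then $l\le I$ and $4^l\le C(k+\log d)$. Let $\phi^*$ be a nearest point to $f$ in $\mathcal M_l$, and set $\Omega^*=\Omega(\phi^*)$. We have

$$
\|f-\phi^*\|\le\operatorname{dist}\big(f,\mathcal K(k,d^\beta)\big),\qquad\Omega^*\le\sqrt n\,\|f\| .
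$$

By the third claim of Lemma B.6 and homogeneity, there is $h^*\in\mathbf V$ with $J(h^*)=\Omega^*$ and $\|h^*-\phi^*\|\le n^{-3}\Omega^*$.

**A likely event.** Let $\mathcal G$ be the event on which (8) holds and

$$
\|P_{\mathbf V}Z\|\le2N,\qquad
\max_A|\langle Z,h_A-\phi_A\rangle|\le n^{-2},\qquad
|\langle Z,h^*-\phi^*\rangle|\le n^{-2}\Omega^* .
$$

Its complement has probability at most

$$
N^{-5}+e^{-N^2/2}+2(e^{Cn}+1)e^{-n^2/2}\le N^{-4}.
$$

For $h=\theta h_A+r$ as in Lemma B.6, set $\phi_h=\theta\phi_A$. On $\mathcal G$,

$$
\Omega(\phi_h)\le J(h),\qquad\|h-\phi_h\|+|\langle Z,h-\phi_h\rangle|\le2n^{-2}J(h).\tag{15}
$$

The same bounds hold for the pair $(h^*,\phi^*)$.

Apply (8) with the constant $5C_1$, the level $i_0$ and $\phi'=0$. This gives $|\langle Z,\phi_h\rangle|\le15C_1\Omega(\phi_h)$. With (15), every $h$ of zero mean therefore satisfies

$$
|\langle Z,h\rangle|\le16C_1J(h).\tag{16}
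$$

**The error on this event.** Comparing the values of the objective (1) at $\hat f$ and at $h^*$ gives

$$
\tfrac12\|\hat f-f\|^2\le\tfrac12\|h^*-f\|^2+\sigma\,\Xi,\qquad
\Xi=|\langle Z,\hat f-h^*\rangle|-a\big(J(\hat f)-\Omega^*\big).
$$

If $J(\hat f)\ge2\Omega^*$, then $J(\hat f)+\Omega^*\le3(J(\hat f)-\Omega^*)$. Since $a=48C_1$, (16) gives $\Xi\le0$.

Otherwise, the errors in (15) for $\hat f$ and $h^*$ add up to at most $\rho=6n^{-3/2}\|f\|$. We apply (8) to $\phi_{\hat f}$ and $\phi^*$, and use $\Omega(\phi_{\hat f})\le J(\hat f)$. This gives

$$
\Xi\le a\,2^{l+1}\|\phi_{\hat f}-\phi^*\|+\rho\le a\,2^{l+1}\big(\|\hat f-f\|+\|f-\phi^*\|+\rho\big)+\rho .
$$

In both cases $\|h^*-f\|\le\|f-\phi^*\|+\rho$, and solving the quadratic inequality yields

$$
\|\hat f-f\|^2\le C\big(\|f-\phi^*\|^2+\sigma^24^l+n^{-3}\|f\|^2\big).
$$

**The error outside this event.** Since $J\ge0$, comparison with $h=0$ gives $\|\hat f\|\le2\|P_{\mathbf V}g\|$. Hence $\|\hat f-f\|\le3\|f\|+2\sigma\|P_{\mathbf V}Z\|$. By the Cauchy–Schwarz inequality,

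$$
\mathbb E\big[\|\hat f-f\|^2\,\mathbf 1_{\mathcal G^c}\big]\le C(\|f\|^2+\sigma^2d)\,N^{-2}=C\big(d^{-1}\|f\|^2+\sigma^2\big).
$$

Adding the two contributions proves (4). ∎

## Appendix C. Proof of Corollary 3.2

We need the classical entropy bounds [14], with a fast decoder. We use a predictive multiscale code, as is done for surflets in [6]. In this appendix, $C$ depends on $\bar\alpha$ and $B$.

**Lemma C.1.** *There is an absolute constant $c\ge1$ such that, for $1\le\alpha\le\bar\alpha$, $f\in\Lambda_\alpha(B)$ and $0<\varepsilon<1$,*

$$
\operatorname{dist}\big(f,\mathcal K(C\varepsilon^{-1/\alpha},C\varepsilon^{-c})\big)^2\le C\varepsilon .
$$

*Proof.* Let $F$ have $\mathbf C^\alpha$ norm at most $B$ on $[0,1]^D$, with $D=1$ or $2$. On each dyadic cube of side $2^{-j}$, take its Taylor polynomial of degree $\lceil\alpha\rceil-1$ at a corner, in coordinates rescaled to the unit cube. Round the coefficients to multiples of $2^{-\lceil j\alpha\rceil}$.

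This polynomial and that of the parent cube are both within $C2^{-j\alpha}$ of $F$ on the cube. By equivalence of norms on polynomials, their coefficients in the same coordinates differ by at most $C2^{-j\alpha}$. Given the parent, each cube therefore costs at most $C$ bits. Each level costs at most $C$ further bits to specify $\lceil j\alpha\rceil$. Stopping at the first $j$ with $2^{-j\alpha}\le\zeta$ codes $F$ with uniform error $C\zeta$ in $C\zeta^{-D/\alpha}$ bits.

We code each $f_l$ with $\zeta=\sqrt\varepsilon$, and each coordinate of each arc with $\zeta=\varepsilon$. We also specify a power of two $P\in[1/\varepsilon,2/\varepsilon)$. The total is at most $C\varepsilon^{-1/\alpha}$ bits.

The decoder samples the coded arcs with parameter step $1/P$, and joins the samples of each boundary into a closed polygon. This polygon is uniformly within $C\varepsilon$ of the boundary curve, under a common parametrisation. A linear homotopy shows that both have the same winding number about every point at distance more than $C\varepsilon$ from the curve. Such a point belongs to $\mathcal O_l$ exactly when this number is nonzero.

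At the centre of each cell of a $P\times P$ grid, the decoder adds the coded values of the $f_l$ whose polygon has a nonzero winding number, taking this number to be zero on the polygon itself. It prints $P$ times the sum, rounded to an integer. After division by $P$, the error is bounded everywhere. It is at most $C\sqrt\varepsilon$ outside a $C\varepsilon$-neighbourhood of the curves, which has area at most $C\varepsilon$. The squared $\mathbf L^2$ error is thus at most $C\varepsilon$.

The decoder performs at most $CP^3$ arithmetic operations on numbers of at most $C\log(2P)$ bits, and prints at most $CP^3$ symbols. Its time on the universal machine is therefore at most $C\varepsilon^{-c}$. ∎

To prove the corollary, take $\beta_0=(c+1)/\beta$ and $\varepsilon=\sigma^{2\alpha/(\alpha+1)}\ge\sigma^2$. Then $d^\beta\ge\sigma^{-2c-2}$. For small $\sigma$, this exceeds both the length and the time in Lemma C.1. Bertrand's postulate gives $\log d\le C|\log\sigma|$. Hence (4) bounds the risk by

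$$
C\big(\varepsilon+\sigma^2\varepsilon^{-1/\alpha}+\sigma^2|\log\sigma|+\sigma^{2}\big)\le C\,\sigma^{2\alpha/(\alpha+1)} .\qquad∎
$$

## References

1. A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Trans. Inform. Theory*, 37, 1991.
2. P. C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230, 2018.
3. R. Berger. The undecidability of the domino problem. *Mem. Amer. Math. Soc.*, 66, 1966.
4. J. Bruna and S. Mallat. Multiscale sparse microcanonical models. arXiv:1801.02013, 2018.
5. E. J. Candès and D. L. Donoho. New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. *Comm. Pure Appl. Math.*, 57, 2004.
6. V. Chandrasekaran, M. B. Wakin, D. Baron and R. G. Baraniuk. Representation and compression of multidimensional piecewise functions using surflets. *IEEE Trans. Inform. Theory*, 55, 2009.
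7. N. Cuvelle-Magar and S. Mallat. Beyond sparse denoising in frames: minimax estimation with a scattering transform. arXiv:2510.19612, 2025.
8. D. L. Donoho. The Kolmogorov sampler. Technical report, Stanford University, 2002.
9. C. Dossal, E. Le Pennec and S. Mallat. Bandlet image estimation with model selection. *Signal Processing*, 91, 2011.
10. D. Gottesman and S. Irani. The quantum and classical complexity of translationally invariant tiling and Hamiltonian problems. arXiv:0905.2419, 2009.
11. J. Håstad, R. Impagliazzo, L. A. Levin and M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 28, 1999.
12. J. E. Hopcroft and J. D. Ullman. *Introduction to Automata Theory, Languages, and Computation*. Addison-Wesley, 1979. (For the standard facts on Turing machines used above.)
13. T. Kohler and T. Cubitt. Translationally invariant universal classical Hamiltonians. arXiv:1807.01715, 2018.
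14. A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14, 1959.
15. A. P. Korostelev and A. B. Tsybakov. *Minimax Theory of Image Reconstruction*. Springer, 1993.
16. S. Mallat. Group invariant scattering. *Comm. Pure Appl. Math.*, 65, 2012.
17. M. Talagrand. *The Generic Chaining*. Springer, 2005.
18. M. Unser and S. Ducotterd. Universal architectures for the learning of polyhedral norms and convex regularizers. arXiv:2503.19190, 2025.
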